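# On the Least Favorable Channel for MMSE Estimation from Quantized Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how large the MMSE regret due to $k$-ary quantization can be when the prior of a $p$-dimensional target is fixed and the observation channel is arbitrary. It determines the exact high-resolution limit of the worst-case regret, the channels that attain it, and the priors for which noiseless observation is asymptotically the worst case. It also shows, for every $k$ and $p$, that one codebook chosen from the prior alone serves all channels within a factor of 64 of the worst-case regret. As $k\to\infty$, this factor tends to a ratio of covering and quantization constants, equal to 3 for scalar targets.

## I. Introduction

When a random vector $Y\in\mathbb R^p$ is estimated from a $k$-ary description of an observation $X$, the best mean-square error exceeds the unquantized MMSE by an amount $\mathsf{reg}_k(P_{XY})$, called the *MMSE regret*. By the work of Wolf and Ziv [2] and Ephraim and Gray [3], it equals the optimal $k$-point distortion of the regression function $\eta(X)=\mathbb E[Y|X]$.

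Lee, Raginsky, and Moulin [1], building on asymptotic results of Samarov and Has'minskii, compared the regret with the optimal distortion of $Y$ itself. For a scalar target and $n\gg k^2$ regular, conditionally i.i.d. observations, the two are close. For other channels they can differ greatly. A binary $Y$ is quantized without error by one bit, while its posterior mean may have a density. Thus noise can increase the regret. We ask by how much, through which channel, and for which priors.

The order of magnitude is known. The bound $O(k^{-2/p}\log k)$ is proved in [1] under a subgaussian hypothesis. Pierce's lemma [4], [5], combined with Jensen's inequality, improves it to $C_{p,\delta}(\mathbb E\|Y\|^{2+\delta})^{2/(2+\delta)}k^{-2/p}$ for all channels. This is the best earlier general bound we know, and it identifies neither the right constant nor a worst channel. Among related results, Jourdain and Pagès [5] showed that an optimal codebook for a law remains optimal for all laws lying, in the convex order, between that law and its quantization. For mutual information and finite input alphabets, Tal [6] and Kartowsky and Tal [7] found the order of the worst-case quantization loss. Li et al. [8] studied minimax noisy source coding with variable-length descriptions.

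Our answer involves one functional of the prior,

$$
\Lambda=\inf_{\phi\ge 0\text{ convex}}\ \mathbb E[\phi(Y)]\left(\int_{\mathbb R^p}\phi(y)^{-p/2}\,dy\right)^{2/p}. \tag{1}
$$

Let $\mathsf W_k$ be the largest regret over all channels. Let $\mathsf U_k$ be the corresponding value when the codebook must be fixed before the channel is known. We obtain three kinds of results.

- *Nonasymptotic bounds.* For every prior with a finite second moment, $\mathsf W_k\le \mathsf U_k\le 64\,\mathsf W_k$. For scalar targets, $\mathsf U_k\le \Lambda/(4k^2)$, with equality for every $k$ when $Y$ is binary.
- *High-resolution limits.* We show that $k^{2/p}\mathsf W_k\to J_p\Lambda$ and $k^{2/p}\mathsf U_k\to\Theta_p\Lambda$, where $J_p$ is Zador's constant and $\Theta_p$ is the covering constant. No density is required. For scalar or rotation-invariant priors, our tail condition is also necessary for finite limits.
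- *Least favorable channels.* A single channel, independent of $k$, attains the first limit. For a prior with density $f$, the noiseless channel does so if and only if $f^{-2/(p+2)}$ is convex. The least favorable posterior mean has a density when $p\le2$, but can be forced to have an atom when $p\ge3$.

The variational problem (1) is known in statistics. It is the Rényi projection onto $s$-concave densities of Koenker and Mizera [9], here with $s=-2/(p+2)$, and they derived its maximum-entropy dual for empirical measures. Han and Wellner [10] treated general measures for $-1/(p+1)<s<0$ and showed that the projection is dominated in the convex order. Our exponent is outside that range for every $p$, so we prove what we need directly. To our knowledge, the connection with quantization regret is new.

**Notation.** The law $\mu$ of $Y$ has a finite second moment. We assume that it is not carried by a hyperplane, since otherwise one can work in its affine hull. Let $K$ be the closed convex hull of its support, and $\Omega$ the interior of $K$. We write $\nu(h)=\int h\,d\nu$, and $g_\nu$ for the density of the absolutely continuous part of $\nu$. For a finite codebook $\mathcal C\subset\mathbb R^p$,

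$$
e_{\mathcal C}(y)=\min_{c\in\mathcal C}\|y-c\|^2,\qquad D_k(\nu)=\inf_{|\mathcal C|\le k}\nu(e_{\mathcal C}).
$$

Put $\alpha=p/(p+2)$ and $\|g\|_\alpha=(\int g^\alpha)^{1/\alpha}$, and note that $(1-\alpha)p/2=\alpha$.

Let $\Phi$ be the set of lower semicontinuous convex functions $\phi:\mathbb R^p\to[0,\infty]$, and let $V(\phi)=\int\phi^{-p/2}$. We call $\phi\in\Phi$ *admissible* if $\mu(\phi)$ and $V(\phi)$ are finite. The infimum in (1) is over admissible $\phi$, and is $+\infty$ if there are none.

## II. Performance criteria and their dual forms

The worst-case regret and the universal regret are

$$
\begin{aligned}
\mathsf W_k&=\sup_{P_{X|Y}}\ \inf_f\ \inf_q\ \big\{\mathbb E\|Y-f(q(X))\|^2-\mathsf{mmse}(P_{XY})\big\},\\
\mathsf U_k&=\inf_f\ \sup_{P_{X|Y}}\ \inf_q\ \big\{\mathbb E\|Y-f(q(X))\|^2-\mathsf{mmse}(P_{XY})\big\}.
\end{aligned}
$$

Here $X$ may have any finite dimension, $q$ is a $k$-ary quantizer, and $f:\{1,\dots,k\}\to\mathbb R^p$ is a reconstruction function. In $\mathsf U_k$, the sensor knows its channel and the receiver does not.

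The expression in braces equals $\mathbb E\|\eta(X)-f(q(X))\|^2$. Write $\nu\le_{\rm cx}\mu$ if $\nu(\phi)\le\mu(\phi)$ for all convex $\phi$. By Jensen's inequality and Strassen's theorem [11], these $\nu$ are exactly the possible laws of $\eta(X)$. Hence

$$
\mathsf W_k=\sup_{\nu\le_{\rm cx}\mu}D_k(\nu),\qquad
\mathsf U_k=\inf_{|\mathcal C|\le k}\ \sup_{\nu\le_{\rm cx}\mu}\nu(e_{\mathcal C}). \tag{2}
$$

Every $\phi\in\Phi$ is an increasing limit of nonnegative Lipschitz convex functions, so $\nu(\phi)\le\mu(\phi)$ holds on all of $\Phi$.

We use two classical results [4, Secs. 6 and 10]. Zador's theorem states that, for a compactly supported finite measure $\nu$,

$$
k^{2/p}D_k(\nu)\to J_p\|g_\nu\|_\alpha. \tag{3}
$$

The least number of closed balls of radius $\rho$ covering a cube $Q$ of volume $|Q|$ is

$$
(1+o(1))\,|Q|\,(\Theta_p/\rho^2)^{p/2},\qquad \rho\to0. \tag{4}
$$

Here $J_1=1/12$, $\Theta_1=1/4$, $J_2=5/(18\sqrt3)$, and $\Theta_2=2/(3\sqrt3)$.

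We now dualize (2), in the manner of the price functions of Dworczak and Martini [12]. Let $\mathcal E$ be the space of continuous functions on $\mathbb R^p$ of at most quadratic growth, and set

$$
\Pi(h)=\inf\{\mu(\phi):\ \phi\in\mathcal E\text{ convex},\ \phi\ge h\},\qquad h\in\mathcal E.
$$

**Lemma 1.** *Let $\mathcal H\subset\mathcal E$ be nonempty and convex, and let $\beta:\mathcal H\to\mathbb R$ be affine with $\beta\le\Pi$. Then some $\nu\le_{\rm cx}\mu$ satisfies $\nu(h)\ge\beta(h)$ for all $h\in\mathcal H$.*

*Proof.* The functional $\Pi$ is sublinear, and it is finite because $\Pi(h)\ge h(\mathbb EY)$. The functional

$$
h\mapsto\inf\{\Pi(h+tu)-t\beta(u):\ t\ge0,\ u\in\mathcal H\}
$$

is bounded below by $-\Pi(-h)$ and is also sublinear. By the Hahn–Banach theorem it dominates a linear functional $L$. Then $L\le\Pi$ on $\mathcal E$ and $L\ge\beta$ on $\mathcal H$. From $L\le\Pi$ we see that $L$ is positive and $L(1)=1$.

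Suppose $h_n\downarrow0$ and $h_1\le c(1+\|y\|^2)$. For any $\epsilon>0$ and $r\ge1$, Dini's theorem on the ball of radius $2r$ shows that eventually

$$
h_n\le\epsilon+2c(\|y\|^2-r^2)_+\quad\text{on }\mathbb R^p.
$$

The right side is convex, and its $\mu$-integral can be made arbitrarily small. Thus $L(h_n)\to0$. By the Daniell–Stone theorem, $L$ is integration against a probability measure $\nu$. Finally, $L\le\Pi$ gives $\nu(\phi)\le\mu(\phi)$ for convex $\phi\in\mathcal E$, and monotone approximation gives $\nu\le_{\rm cx}\mu$. ∎

**Proposition 1.** *Let $\mathcal H_k$ be the convex hull of $\{e_{\mathcal C}:|\mathcal C|\le k\}$. Its elements are the functions $\mathbb Ee_{\mathcal C}$, for random codebooks of size at most $k$ taking finitely many values. Then*

$$
\mathsf W_k=\inf_{h\in\mathcal H_k}\Pi(h),\qquad \mathsf U_k=\inf_{|\mathcal C|\le k}\Pi(e_{\mathcal C}).
$$

*Proof.* For $\nu\le_{\rm cx}\mu$ and $h\in\mathcal H_k$, we have $D_k(\nu)\le\nu(h)\le\Pi(h)$. This gives both upper bounds. For the lower bounds, apply Lemma 1 with the constant $\beta=\inf_{\mathcal H}\Pi$, first to $\mathcal H=\mathcal H_k$ and then to $\mathcal H=\{e_{\mathcal C}\}$. ∎

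## III. Nonasymptotic bounds for a universal codebook

Our first result bounds the cost of not knowing the channel at the receiver.

**Theorem 1.** *For every $p$, $k$, and $\mu$,*

$$
\mathsf W_k\le\mathsf U_k\le64\,\mathsf W_k.
$$

*Remark 1.* By Theorem 3 below, 64 cannot be replaced by a number smaller than 3. We do not know the best constant.

*Proof.* The first inequality follows from (2). For the second, we use a greedy selection familiar from weighted $k$-center problems [13]. Convexity is what makes it stop within $k$ steps.

Fix $\epsilon>0$ and $L>8$. By Proposition 1, there are a random codebook $\mathcal C$ with $|\mathcal C|\le k$ and a convex $\phi\in\mathcal E$ such that

$$
\phi>0,\qquad \phi\ge\mathbb Ee_{\mathcal C},\qquad \mu(\phi)\le\mathsf W_k+\epsilon.
$$

In particular, $\phi(y)\to\infty$ as $\|y\|\to\infty$. Put $S_0=\mathbb R^p$. While the closed set $S_{j-1}$ is nonempty, let $y_j$ minimize $\phi$ on it, and put

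$$
S_j=\{y\in S_{j-1}:\ \|y-y_j\|^2\ge L^2\phi(y)\}.
$$

If $S_j=\emptyset$ for some $j\le k$, then $e_{\{y_1,\dots,y_j\}}\le L^2\phi$, so $\mathsf U_k\le L^2(\mathsf W_k+\epsilon)$. It suffices to show that this happens.

Suppose instead that $y_1,\dots,y_{k+1}$ exist. The radii $\ell_j=\frac L2\sqrt{\phi(y_j)}$ are nondecreasing, and $\|y_i-y_j\|\ge2\ell_j$ for $i<j$. Hence the $k$ open balls $B_j=B(y_j,\ell_j)$, $2\le j\le k+1$, are disjoint. For one of them, the count $N=|\mathcal C\cap B_j|$ has $\mathbb EN\le1$.

Let $z$ be the point of the segment $[y_j,y_1]$ at distance $\ell_j/2$ from $y_j$. Since $y_1$ minimizes $\phi$, convexity gives $\phi(z)\le\phi(y_j)$. We claim that

$$
e_{\mathcal C}(y_j)+e_{\mathcal C}(z)\ge(2-N)\,\ell_j^2/8. \tag{5}
$$

This is trivial if $N\ge2$. If $y_j$ or $z$ has a nearest codeword outside $B_j$, the left side is at least $\ell_j^2/4$. In the remaining case, $N=1$ and the two points share their nearest codeword, so the left side is at least $\frac12\|y_j-z\|^2=\ell_j^2/8$.

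Taking expectations in (5) gives $2\phi(y_j)\ge L^2\phi(y_j)/32$. This contradicts $L>8$. ∎

For scalar targets, the functional $\Lambda$ gives a bound at every codebook size.

**Theorem 2.** *Let $p=1$. For every $k\ge1$,*

$$
\mathsf U_k\le\frac{\Lambda}{4k^2}. \tag{6}
$$

*If $Y$ takes two values, then $\Lambda=4\operatorname{Var}(Y)$ and equality holds for every $k$.*

*Remark 2.* By Theorem 3, (6) is asymptotically tight for every prior. Taking $k=1$ shows that $\Lambda\ge4\operatorname{Var}(Y)$. Theorem 3 therefore also gives $\lim k^2\mathsf W_k\ge\operatorname{Var}(Y)/3$ for every scalar prior, discrete or not.

*Proof.* If $\phi\ge0$ is convex and finite on $[u,v]$, with $u<v$, comparison with its chord gives

$$
\int_u^v\phi^{-1/2}\ge\frac{2(v-u)}{\sqrt{\phi(u)}+\sqrt{\phi(v)}}, \tag{7}
$$

with equality when $\phi$ is affine.

Let $\phi$ be admissible and put $w=V(\phi)/(2k)$. Divide the line into intervals $T_1,\dots,T_k$ with $\int_{T_j}\phi^{-1/2}=2w$. For fixed $j$, (7) shows that the compact intervals

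$$
\big[y-w\sqrt{\phi(y)},\ y+w\sqrt{\phi(y)}\big],\qquad y\in T_j,\ \phi(y)<\infty,
$$

intersect pairwise. They therefore have a common point $c_j$. The codebook $\mathcal C=\{c_1,\dots,c_k\}$ satisfies $e_{\mathcal C}\le w^2\phi$, so $\nu(e_{\mathcal C})\le w^2\mu(\phi)$ for all $\nu\le_{\rm cx}\mu$. This proves (6).

For a binary target, we may take $Y\in\{0,1\}$ with $\mathbb P[Y=1]=t$. Let

$$
\phi_0(y)=(1-y)t^2+y(1-t)^2 \tag{8}
$$

on $[0,1]$, and $\phi_0=\infty$ elsewhere. Then $\mu(\phi_0)=t(1-t)$ and $V(\phi_0)=2$, so $\Lambda\le4t(1-t)$.

Conversely, let $\phi\ge e_{\mathcal C}$ be convex, with $|\mathcal C|\le k$. Put $a=\sqrt{\phi(0)}$ and $b=\sqrt{\phi(1)}$, and let $\bar\phi$ be the chord of $\phi$ over $[0,1]$. The intervals $\{y\in[0,1]:(y-c)^2\le\bar\phi(y)\}$, $c\in\mathcal C$, cover $[0,1]$. By the equality case of (7), the integral of $\bar\phi^{-1/2}$ over each of them is at most 2. Hence $2/(a+b)\le2k$, and

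$$
\mu(\phi)=(1-t)a^2+tb^2\ge t(1-t)(a+b)^2\ge t(1-t)/k^2.
$$

By Proposition 1, $\mathsf U_k\ge t(1-t)/k^2$. Together with (6), this proves both equalities. ∎

## IV. The high-resolution limit of the worst-case regret

We now fix the prior and let $k\to\infty$. The only hypothesis concerns the tail of $\|Y\|$.

**Assumption 1.** *With $m_j=\mathbb P[2^j<\|Y\|\le2^{j+1}]$, the sum $\sum_{j\ge0}(4^jm_j)^\alpha$ is finite.*

By Hölder's inequality, this holds if $\mathbb E[\|Y\|^2\log^\gamma(e+\|Y\|)]<\infty$ for some $\gamma>2/p$. In particular, any moment of order greater than two suffices.

**Theorem 3.** *Under Assumption 1, $\Lambda<\infty$ and*

$$
\lim_{k\to\infty}k^{2/p}\,\mathsf W_k=J_p\Lambda,\qquad
\lim_{k\to\infty}k^{2/p}\,\mathsf U_k=\Theta_p\Lambda. \tag{9}
$$

*If $p=1$ or $\mu$ is rotation invariant, and Assumption 1 fails, then (9) holds with $\Lambda=\infty$.*

*Remark 3.* Theorem 4 shows that $\Lambda>0$. Thus, under Assumption 1, $\mathsf U_k/\mathsf W_k\to\Theta_p/J_p$ regardless of the prior. The limit is $3$ for $p=1$ and $12/5$ for $p=2$.

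The proof needs one lemma for the tails and one for compactness.

**Lemma 2.** *Under Assumption 1, there is a finite admissible $\psi\ge1$ with the following property. For every $\delta>0$ there is an $r$ such that, for every $N>0$, some codebook of size at most $1+\delta N$ satisfies*

$$
e_{\mathcal C}(y)\le N^{-2/p}\psi(y)\qquad\text{for }\|y\|>r.
$$

*Consequently, (3) holds for every $\nu\le_{\rm cx}\mu$.*

*Proof.* For $j\ge0$, put $\psi_j(y)=(2^{-j}\|y\|-1)_+$ and $b_j=4^j\mu(\psi_j)+2^{-j}$. We have

$$
4^j\mu(\psi_j)\le2\sum_{i\ge j}2^{j-i}\,4^im_i,
$$

so subadditivity of $x\mapsto x^\alpha$ gives $\sum_j b_j^\alpha<\infty$. Define

$$
a_j=4^jb_j^{\alpha-1},\qquad \psi=1+\sum_{j\ge0}a_j\psi_j.
$$

The sum is locally finite, and $\mu(\psi)\le1+\sum_j b_j^\alpha$. On the shell $A_j=\{2^{j+1}<\|y\|\le2^{j+2}\}$ we have $\psi\ge a_j$. Since $2^{jp}a_j^{-p/2}=b_j^\alpha$, it follows that $V(\psi)<\infty$.

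We cover $A_j$ by balls of radius $\rho_j=N^{-1/p}\sqrt{a_j}$. If $\rho_j\ge2^{j+2}$, the ball centered at the origin suffices. Otherwise, the usual volume bound shows that at most $(3\cdot2^{j+2}/\rho_j)^p=12^pNb_j^\alpha$ balls are needed. Choose $j_0$ with $12^p\sum_{j\ge j_0}b_j^\alpha\le\delta$, and put $r=2^{j_0+1}$. The origin and the centers for $j\ge j_0$ form the required codebook.

For the last assertion, let $\nu_R$ be the restriction of $\nu$ to $\{\|y\|\le R\}$, where $R\ge r$. Taking $N=k$ gives

$$
D_k(\nu_R)\le D_k(\nu)\le D_{\lfloor(1-\delta)k\rfloor-1}(\nu_R)+k^{-2/p}\int_{\|y\|>R}\psi\,d\nu.
$$

Apply (3) to $\nu_R$. Then let $R\to\infty$, using $\nu(\psi)\le\mu(\psi)<\infty$, and let $\delta\to0$. ∎

**Lemma 3.** *Every $\phi\in\Phi$ with $\mu(\phi)<\infty$ is finite on $\Omega$. If $\phi_n\in\Phi$ and $\sup_n\mu(\phi_n)<\infty$, then a subsequence converges locally uniformly on $\Omega$ to some $\phi\in\Phi$. This $\phi$ can be taken infinite off $K$, with $\mu(\phi)\le\liminf\mu(\phi_n)$ along the subsequence.*

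*Proof.* Consider the barycenters of probability measures $w\,d\mu$ with $w$ bounded. They form a convex set whose closure contains the support of $\mu$, so this set contains $\Omega$. At the barycenter $y$ of $w\,d\mu$, Jensen's inequality gives $\phi(y)\le\|w\|_\infty\mu(\phi)$ for all $\phi\in\Phi$. This proves the first assertion and shows that $(\phi_n)$ is pointwise bounded on $\Omega$.

By [14, Thm. 10.9], a subsequence converges locally uniformly on $\Omega$. Extend the limit by $+\infty$, and let $\phi$ be its lower semicontinuous hull. For $y\in K$, $y_0\in\Omega$, and $0<t<1$,

$$
\phi((1-t)y+ty_0)\le(1-t)\liminf_n\phi_n(y)+t\phi(y_0).
$$

Letting $t\to0$ gives $\phi\le\liminf\phi_n$ on $K$. Fatou's lemma finishes the proof. ∎

*Proof of Theorem 3.* We treat both limits together. For $\mathsf W_k$, let $\kappa=J_p$ and allow random codebooks. For $\mathsf U_k$, let $\kappa=\Theta_p$ and allow only deterministic ones.

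*Local codebooks.* For a fixed cube $Q$ and $\rho\to0$, there is a codebook with

$$
|\mathcal C|\le(1+o(1))\,|Q|\,(\kappa/\rho^2)^{p/2},\qquad \mathbb Ee_{\mathcal C}\le\rho^2\ \text{ on }Q. \tag{10}
$$

In the deterministic case this is (4). In the random case we use dithering, as in [15]. Take an optimal $m$-point codebook for the uniform law on the unit cube, with distortion $d_m$. Shift a cubic grid of side $s=\rho/\sqrt{d_m}$ uniformly at random, and place a scaled copy of the codebook in each cell that meets $Q$.

Each $y\in Q$ has a uniform position within its cell, so $\mathbb Ee_{\mathcal C}(y)\le s^2d_m=\rho^2$. At most $m(|Q|^{1/p}/s+2)^p$ points are used. Since $m\,d_m^{p/2}\to J_p^{p/2}$ by (3), we obtain (10) by letting $m$ grow slowly as $\rho\to0$.

*Upper bound.* Lemma 2 shows that $\Lambda<\infty$. Fix an admissible $\phi_0$ and $\epsilon>0$. Approximate $\phi_0$ from below by nonnegative Lipschitz convex functions, and add $\epsilon\psi$. By dominated convergence, this yields a finite convex $\phi\ge\epsilon\psi$ with

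$$
\mu(\phi)\le\mu(\phi_0)+\epsilon\mu(\psi),\qquad V(\phi)\le V(\phi_0)+\epsilon.
$$

For small $\tau>0$, we construct a codebook with $\mathbb Ee_{\mathcal C}\le\tau\phi$ everywhere. Apply Lemma 2 with $\delta=\epsilon(\epsilon\kappa)^{p/2}$ and $N=(\tau\epsilon)^{-p/2}$. This handles $\{\|y\|>r\}$ with at most $1+\epsilon(\kappa/\tau)^{p/2}$ points, and $r$ does not depend on $\tau$. Next, divide $[-r,r]^p$ into cubes $Q_i$ so small that

$$
\sum_i|Q_i|\big(\min_{Q_i}\phi\big)^{-p/2}\le V(\phi)+\epsilon,
$$

and apply (10) on $Q_i$ with $\rho^2=\tau\min_{Q_i}\phi$.

For small $\tau$, the union has at most $(\kappa/\tau)^{p/2}(V(\phi_0)+4\epsilon)$ points. Choose $\tau$ to make this number equal to $k$. Then, for large $k$ and all $\nu\le_{\rm cx}\mu$,

$$
\mathbb E\,\nu(e_{\mathcal C})\le\tau\mu(\phi)\le\kappa k^{-2/p}\big(V(\phi_0)+4\epsilon\big)^{2/p}\big(\mu(\phi_0)+\epsilon\mu(\psi)\big).
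$$

Use (2), let $\epsilon\to0$, and optimize over $\phi_0$. The upper limits in (9) are at most $\kappa\Lambda$.

*Lower bound.* This part does not use Assumption 1. Suppose the relevant lower limit $\lambda$ is finite. By Proposition 1, along a subsequence there are codebooks $\mathcal C_k$ of size at most $k$ and convex functions

$$
\phi_k\ge k^{2/p}\,\mathbb Ee_{\mathcal C_k},\qquad \mu(\phi_k)\to\lambda.
$$

Pass to a limit $\phi$ as in Lemma 3, so that $\mu(\phi)\le\lambda$. It suffices to prove $V(\phi)\le\kappa^{-p/2}$, since then $\Lambda\le\lambda/\kappa$.

Choose finitely many disjoint closed cubes $Q_i\subset\Omega$ and numbers $t_i>\max_{Q_i}\phi$. Put $v=\sum_i|Q_i|t_i^{-p/2}$. Since $\phi$ is continuous on $\Omega$ and infinite off $K$, the supremum of all such $v$ is $V(\phi)$. For large $k$ in the subsequence, $\mathbb Ee_{\mathcal C_k}\le k^{-2/p}t_i$ on $Q_i$.

In the random case, let $g=\sum_it_i^{-(p+2)/2}\mathbf 1_{Q_i}$. Then $D_k(g\,dy)\le k^{-2/p}v$, while $\|g\|_\alpha=v^{1+2/p}$. By (3), $J_pv^{2/p}\le1$.

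In the deterministic case, $Q_i$ is covered by balls of radius $k^{-1/p}\sqrt{t_i}$ centered at codewords. For large $k$, no codeword can serve two cubes. By (4), $k\ge(1+o(1))\,k\,\Theta_p^{p/2}v$.

In both cases $v\le\kappa^{-p/2}$, as required.

*Necessity of the tail condition.* By the lower bound, it remains to show that, in the two stated cases, the existence of an admissible $\phi$ implies Assumption 1. We may suppose that $Y$ is unbounded.

If $\mu$ is rotation invariant, then $\Omega=\mathbb R^p$ and $\phi$ is finite. Averaging $\phi$ over the orthogonal group preserves $\mu(\phi)$ and, by Jensen's inequality, does not increase $V(\phi)$. So we may take $\phi$ radial and nondecreasing. Let $t_j$ be its value at radius $2^j$. Both $\sum t_jm_j$ and $\sum2^{jp}t_j^{-p/2}$ are finite, and Hölder's inequality gives

$$
\sum_j(4^jm_j)^\alpha\le\Big(\sum_jt_jm_j\Big)^\alpha\Big(\sum_j2^{jp}t_j^{-p/2}\Big)^{1-\alpha}<\infty.
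$$

If $p=1$, consider each direction in which the support is unbounded. In that direction $\phi$ is eventually finite, and it is eventually increasing because $V(\phi)<\infty$. The same estimate applies to each tail separately. ∎

## V. The least favorable channel

Call a channel *least favorable* if $\mathsf{reg}_k(P_{XY})/\mathsf W_k\to1$. Such channels are described by the Koenker–Mizera functional

$$
F(\phi)=\mu(\phi)+\tfrac2p\,V(\phi).
$$

**Theorem 4.** *Under Assumption 1, $F$ has a unique minimizer $\phi_*\in\Phi$. Put $g_*=\phi_*^{-(p+2)/2}$ and $Z=\{\phi_*=0\}$. Then $\Lambda=\|g_*\|_\alpha>0$, and the following hold.*

1. *Least favorable channels exist. They are exactly the channels for which the law $\nu$ of $\eta(X)$ has $g_\nu=g_*$ a.e.*
2. *For any such channel, the singular part of $\nu$ is carried by $Z$, and $\mathbb E[\phi_*(Y)|X]=\phi_*(\eta(X))$ almost surely.*
3. *The convex set $Z$ is empty or has dimension less than $p/2-1$. In particular, $\nu=g_*\,dy$ when $p\le2$.*

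*Remark 4.* Part 2 says that a least favorable channel confuses values of $Y$ only within sets on which $\phi_*$ is affine.

*Proof.* We have $F(\psi)<\infty$. Lemma 3 and Fatou's lemma, applied to a minimizing sequence, give a minimizer. Any minimizer is finite on $\Omega$. It is infinite off $K$, since otherwise it would be finite on an open set outside $K$, and setting it to $\infty$ off $K$ would decrease $F$. By strict convexity of $x^{-p/2}$, two minimizers agree on $\Omega$. Being convex and lower semicontinuous, they agree on $K$.

For admissible $\phi$,

$$
\inf_{t>0}F(t\phi)=(1+2/p)\big(\mu(\phi)V(\phi)^{2/p}\big)^\alpha.
$$

Thus $\phi_*$ attains the infimum in (1). Stationarity at $t=1$ gives $\mu(\phi_*)=V(\phi_*)=:M$, and $M>0$ because $\phi_*$ is finite on $\Omega$. Hence $\Lambda=M^{1/\alpha}=\|g_*\|_\alpha$.

Every $\nu\le_{\rm cx}\mu$ is carried by $K$, where $0<\phi_*<\infty$ almost everywhere. Hölder's inequality gives

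$$
\int g_\nu^\alpha\le\Big(\int\phi_*g_\nu\Big)^\alpha M^{1-\alpha}\le\nu(\phi_*)^\alpha M^{1-\alpha}\le M. \tag{11}
$$

By Lemma 2 and Theorem 3, a channel is least favorable exactly when equality holds throughout (11). Equality in the first step makes $g_\nu$ proportional to $g_*$, and $\int g_\nu^\alpha=M$ then gives $g_\nu=g_*$. Conversely, $g_\nu\ge g_*$ forces equality throughout. Equality in the second step puts the singular part on $Z$. Equality in the third is equality in the conditional Jensen inequality. This proves the characterization in part 1 and all of part 2.

For existence, let $u\in\mathcal E$ be convex and nonnegative. Divide the inequality $F(\phi_*+tu)-F(\phi_*)\ge0$ by $t$ and let $t\downarrow0$. Fatou's lemma gives

$$
\int ug_*\le\mu(u). \tag{12}
$$

Therefore $\beta(h)=\int hg_*$ satisfies $\beta\le\Pi$ on $\mathcal H=\{h\in\mathcal E:h\ge0\}$. Lemma 1 supplies $\nu\le_{\rm cx}\mu$ with $\nu\ge g_*\,dy$. Strassen's theorem realizes $\nu$ by a channel, which is least favorable by (11).

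Finally, suppose $Z$ is nonempty, of dimension $d$. Then $d<p$, because $V(\phi_*)<\infty$. Complete a $d$-simplex in $Z$ to a $p$-simplex by adding $p-d$ vertices from $\Omega$. Let $t_1,\dots,t_{p-d}$ be the barycentric coordinates of the added vertices. On this simplex, $\phi_*\le c\,(t_1+\dots+t_{p-d})$ for some constant $c$. Since $\int g_*\le1$ by (12), the function $(t_1+\dots+t_{p-d})^{-(p+2)/2}$ must be integrable near the origin of $\mathbb R_+^{p-d}$. This forces $(p+2)/2<p-d$. ∎

We can now say exactly when the distortion of the target, the benchmark used in [1], is asymptotically an upper bound for all channels.

**Corollary 1.** *Under Assumption 1, $D_k(\mu)/\mathsf W_k\to1$ if and only if $g_\mu=\phi^{-(p+2)/2}$ a.e. for some $\phi\in\Phi$ that vanishes almost everywhere with respect to the singular part of $\mu$. This holds for every log-concave prior.*

*Remark 5.* That suitably concave densities maximize Rényi entropy among the laws they dominate goes back to Yu [16]; see [17, Sec. 3.5] for extensions. Corollary 1 includes the converse, and its supremum allows the channel to depend on $k$.

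*Proof.* Necessity is Theorem 4 applied to $X=Y$. Conversely, for such a $\phi$ we have $\mu(\phi)=V(\phi)=\int g_\mu^\alpha$, which is finite by (11). Hence $\Lambda\le\|g_\mu\|_\alpha$, so equality holds in (11) for $\nu=\mu$. For a log-concave density $e^{-u}$, take $\phi=e^{2u/(p+2)}$. ∎

**Example 1 (binary target).** Let $Y\in\{0,1\}$ with $\mathbb P[Y=1]=t$. By the proof of Theorem 2, the function (8) attains $\Lambda$, so $\phi_*$ is a multiple of it. The least favorable posterior mean therefore has density

$$
g_*(y)=\frac{t(1-t)}{2\,[(1-y)t^2+y(1-t)^2]^{3/2}},\qquad 0\le y\le1.
$$

Here $\mathsf W_k\sim t(1-t)/(3k^2)$ and $\mathsf U_k=t(1-t)/k^2$, whereas $D_k(\mu)=0$ for $k\ge2$.

**Example 2 (a forced atom).** Let $p\ge3$ and $0<t<1-2/p$. Let $Y$ be uniform on the unit sphere with probability $t$, and zero otherwise. On the unit ball put $\phi(y)=b\|y\|$, with $\phi=\infty$ outside. Put $g=\phi^{-(p+2)/2}$, and choose $b$ so that $\int\|y\|g=t$. Polar coordinates give $\int g=tp/(p-2)<1$.

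Let $X$ have the law $g\,dy$, completed by an atom at the origin. Given $X=x$, let $Y=x/\|x\|$ with probability $\|x\|$, and $Y=0$ otherwise. Then $Y$ has the prescribed law and $\eta(X)=X$.

Since $\mu(\phi)=bt=V(\phi)$, we have $\Lambda\le\|g\|_\alpha$. By (11), this channel is least favorable. Thus $g_*=g$, $Z=\{0\}$, and

$$
\mathsf W_k\sim J_p\,t\,(2\omega_p/k)^{2/p},
$$

where $\omega_p$ is the volume of the unit ball. By Theorem 4, every least favorable channel satisfies

$$
\mathbb P[\eta(X)=0]=1-\frac{tp}{p-2}>0.
$$

So the restriction $p\le2$ in part 3 of Theorem 4 cannot be relaxed.
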